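# The Optimal Variance of Gradient Estimates in Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the GPOMDP gradient approximation can be estimated from one sample path of an unknown finite POMDP. Greensmith, Bartlett and Baxter found the baseline that minimizes an upper bound on the variance. We minimize the error itself, over all estimates, biased or not: the local asymptotic minimax squared error after $T$ steps is $V^*/T$, for an explicit constant $V^*$. The asymptotic variance with any baseline exceeds $V^*$ by a squared distance, and the best baseline can lose an arbitrarily large factor. We show that a good sequence predictor can be converted into a control variate that attains $V^*$. This needs no observability or filter stability assumption, and no knowledge of the number of states. One resulting estimate runs in nearly linear time. Another has root mean squared error at most $\sqrt{V^*/T}+O(\sqrt\Lambda\ln^2T/T)$, where $\Lambda$ counts the parameters of the POMDP and the discount factor and mixing time are fixed. An example shows that this remainder is optimal up to the logarithmic factor.

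## 1 Introduction, Background, and Preliminary Results

A controller for a partially observable Markov decision process (POMDP) can be improved by estimating the gradient of its average reward from a sample path. The GPOMDP algorithm [1] does this without access to the state, but its estimates are noisy, and it is common to subtract a baseline [15]. Greensmith, Bartlett and Baxter [5, 6] analysed this method. Theorem 2 of [5] bounds the variance after $T$ steps, up to an exponentially small term, by $\Omega/T$ times a variance for iid samples. Here $\Omega\le4\sqrt{2e|\mathcal S|}\,\tau\ln(eT)$, where $\mathcal S$ is the state space and $\tau$ is the mixing time. Theorems 4 and 5 of [5] minimize the iid variance over baselines and express the excess as a squared distance. Thus the quantity minimized is an upper bound, and the minimum is over one family of estimates.

We remove both restrictions. Section 2 defines a constant $V^*$ and gives the exact amount by which each baseline falls short of it. Our main result is that $V^*$ is the local asymptotic minimax risk at every finite POMDP with finite mixing time. No estimate does better (Section 3), and a single algorithm attains $V^*$ for all such POMDPs (Section 4). Section 5 shows that our finite sample bound has the right dependence on the number of states.

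The closest earlier results concern independent episodes of fixed length. Cheng, Yan and Boots [2] and Huang and Jiang [10] constructed control variates that use the whole trajectory, and [10] proves a Cramér–Rao bound. Kallus and Uehara [12] derived efficiency bounds for Markov and non-Markov processes, which are attained when suitable estimates of auxiliary functions converge. Their discussion of the infinite horizon assumes an observed state. The recent papers [13, 16] also work with independent episodes. For a single path with hidden states, Johari, Peng and Xing [11] give error bounds and a central limit theorem for a particular truncated estimate.

Our optimal control variate is the stationary analogue of those in [2, 10, 12], and it comes from a standard martingale decomposition [4, 9]. The contribution is to prove that it is optimal among all estimates for finite POMDPs, and that it can always be learned from one path, although it depends on an unbounded history that is seen only once. The learning argument borrows information theoretic ideas from Sharan et al. [14] and Han, Jiang and Wu [8].

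### POMDP and Observed Data

We follow the model of [5]. A controlled POMDP $D=(\mathcal S,\mathcal U,\mathcal Y,P,\nu,r,\mu)$ has finite sets of states, controls and observations. It evolves by $Y_t\sim\nu(X_t)$, $U_t\sim\mu(Y_t)$ and $\Pr(X_{t+1}=j\mid X_t=i,U_t=u)=p_{ij}(u)$. The policy parameter $\theta\in\mathbb R^K$ is fixed. We write $P$ for the transition matrix of $\{X_t\}$, and set
$$\psi(y,u)=\frac{\nabla\mu_u(y)}{\mu_u(y)},\qquad\psi_t=\psi(Y_t,U_t),\qquad r_t=r(X_t).$$
Let $\delta_k$ be half the largest $\ell_1$ distance between two rows of $P^k$.

**Assumption 1** *Every $\mu_u(y)$ is positive, and $\|\psi\|\le\mathbf B$. The rewards lie in a finite set $\mathcal R\subset[-\mathbf R,\mathbf R]$. The mixing time $\tau=\min\{t>1:2\delta_t\le e^{-1}\}$ is finite.*

The process is stationary, with $X_t\sim\pi$, and we extend it to all $t\in\mathbb Z$. Let
$$O_t=(Y_t,r_t)\in\mathcal O=\mathcal Y\times\mathcal R,\qquad W_t=(O_0,U_0,\dots,O_{t-1},U_{t-1}).$$
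An *estimate* is a function of $(W_T,O_T)$ and an independent random seed. It may depend on $\mathcal U,\mathcal Y,\mathcal R,\mu$ and the discount factor $\beta\in[0,1)$. It is not given $\mathcal S$, $P$, $\nu$ or $r$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $O_t$ and all $(O_s,U_s)$ with $s<t$. Let $\mathcal G_t$ also include $U_t$, and let $\mathcal H_t$ further include all $X_s$ with $s\le t$. We write $\|A\|_2=(\mathbb E\|A\|^2)^{1/2}$ and
$$H=\frac1{1-\beta},\qquad\kappa=\mathbf B\mathbf RH.$$
Throughout, $L$ is any number with $L\ge H+\tau$, and $C$ denotes an absolute constant.

### GPOMDP with a Control Variate

Let $J_\beta=\sum_{k\ge0}\beta^kP^kr$ and $z_t=\sum_{k\ge0}\beta^k\psi_{t-k}$. As in [5], the quantity to be estimated is the approximation
$$g=\nabla_\beta\eta=\mathbb E[\psi_0J_\beta(X_1)]=\mathbb E[z_0r_1]$$
to the gradient of the average reward $\eta$.

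A *control variate* is a sequence of bounded vectors $c_t$, each a function of $W_{t+1}$ and the seed, with mean zero given $\mathcal F_t$ and the seed. It defines the estimate
$$\Delta_T^c=\frac1T\sum_{t=0}^{T-1}(\hat z_tr_{t+1}-c_t),\qquad\hat z_t=\sum_{s=0}^t\beta^{t-s}\psi_s.\tag1$$
GPOMDP is the case $c_t=0$, and a baseline $b:\mathcal Y\to\mathbb R$ is the case $c_t=b(Y_t)\psi_t$. All these estimates have the same mean. Since $z_t-\hat z_t=\beta^{t+1}z_{-1}$, that mean is within $\kappa H/T$ of $g$. The variant in [5], which collects rewards until time $2T$, differs from (1) by at most $\kappa H/T$.

### Dependent Samples

The coefficients $\delta_k$ are submultiplicative, so $\delta_k\le(2e)^{-\lfloor k/\tau\rfloor}$. Hence, for every function $\varphi$ on $\mathcal S$,
$$\|P^k\varphi(i)-\pi\varphi\|\le2\delta_k\max\|\varphi\|,\qquad\delta_k\le e^{1-k/\tau},\qquad\sum_{k\ge0}\delta_k\le1.25\,\tau.\tag2$$
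Define
$$f(i)=\mathbb E[\psi_0J_\beta(X_1)\mid X_0=i],\qquad h=\sum_{k\ge0}(P^kf-g),$$
$$w(z,i,u)=\sum_jp_{ij}(u)\big(zJ_\beta(j)+h(j)\big),\qquad w_t=w(z_t,X_t,U_t).$$
Then $\|f\|\le\kappa$, $\|h\|\le2.5\kappa\tau$ and $\|w_t\|\le2.5\kappa L$. Conditioning on $X_1$ and using $J_\beta=r+\beta PJ_\beta$ and $h=f-g+Ph$, we obtain, for every $z\in\mathbb R^K$,
$$w(z,i,u)=\mathbb E\big[zr_1-g+w(\beta z+\psi_1,X_1,U_1)\,\big|\,X_0=i,U_0=u\big].\tag3$$

The following lemma shows that $w_t$ is essentially a forecast of the next few terms of the GPOMDP sum, and that the unrecorded past carries little information. Part (b) is the observation used in [8, 14]. We write $I$ for mutual information and $\mathrm{Ent}$ for entropy. All proofs are in the appendix.

**Lemma 1** *(a) Let $N\ge L$ be an integer and $\Phi_t=\sum_{s=t}^{t+N-1}z_sr_{s+1}$. For some constant vector $\gamma_N$,*
$$\|w_t-\mathbb E[\Phi_t\mid\mathcal H_t]-\gamma_N\|\le30\kappa Ne^{-N/L}.$$
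*(b) The numbers $\iota_s=I(O_s;\mathcal G_{-1}\mid W_s)$ are nonincreasing, and $\sum_{s\ge0}\iota_s\le\ln|\mathcal S|$.*

## 2 Baselines and the Optimal Control Variate

Let $\Gamma_t=\mathbb E[w_t\mid\mathcal G_t]$ and $\bar\Gamma_t=\mathbb E[w_t\mid\mathcal F_t]$. Define
$$c_t^*=\Gamma_t-\bar\Gamma_t,\qquad d_{t+1}=z_tr_{t+1}-g+\bar\Gamma_{t+1}-\Gamma_t,\qquad V^*(D)=\mathbb E\|d_1\|^2.\tag4$$
Here $c_t^*$ is the noise caused by drawing $U_t$, and $d_{t+1}$ is the noise caused by the response of the environment. The next theorem separates the two.

**Theorem 2** *Under Assumption 1, for every control variate and every $T$,*
$$\left|\,T\|\Delta_T^c-g\|_2-\Big(TV^*+\sum_{t=0}^{T-1}\|c_t-c_t^*\|_2^2\Big)^{1/2}\right|\le6\kappa L.$$
*In particular, for a baseline $b$, both $T\,\mathrm{Var}(\Delta_T^c)$ and $T\|\Delta_T^c-g\|_2^2$ converge to*
$$V(b)=V^*+\|b(Y_0)\psi_0-c_0^*\|_2^2.$$

This replaces the upper bound of [5] with the exact asymptotic variance. We next compute the loss of the best baseline when $\beta$ is near one. Let
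$$\bar J=\sum_{k\ge0}(P^kr-\eta),\qquad q_t=\mathbb E[\bar J(X_{t+1})\mid\mathcal G_t],\qquad\bar q_t=\mathbb E[q_t\mid\mathcal F_t].$$
Set $\xi_{\rm pol}=q_0-\bar q_0$ and $\xi_{\rm env}=r_1-\eta+\bar q_1-q_0$, and call their second moments $\sigma^2_{\rm pol}$ and $\sigma^2_{\rm env}$.

**Theorem 3** *Under Assumption 1, with $\Psi=\mathbb E\|\psi_0\|^2$,*
$$\lim_{\beta\to1}(1-\beta^2)V^*=\Psi\sigma_{\rm env}^2,\qquad\lim_{\beta\to1}(1-\beta^2)\min_bV(b)=\Psi(\sigma_{\rm env}^2+\sigma_{\rm pol}^2).$$

Provided $\Psi>0$, every baseline is therefore suboptimal to leading order whenever the control affects the expected future reward given the history. This includes the optimal baseline of [5].

## 3 Arbitrary Estimates: A Lower Bound

At a single POMDP, a constant estimate has no error. As usual, we therefore ask for accuracy in shrinking neighbourhoods.

A *family through $D$* is a collection $\{D_a\}$ of controlled POMDPs satisfying Assumption 1, indexed by $a$ near the origin of a Euclidean space, with these properties:

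- The members have the same $\mathcal U,\mathcal Y,\mathcal R,\mu$ as $D$.
- They differ from one another only in their transition probabilities, which are smooth in $a$.
- $D_0$ and $D$ give the same law to $\{O_t,U_t\}$.

The *local risk* of a sequence of estimates $\hat\Delta_T$ is
$$\mathrm{Risk}(\hat\Delta;D)=\sup_{\{D_a\}}\ \sup_{\lambda>0}\ \limsup_{T\to\infty}\ \sup_{\|a\|_\infty\le\lambda/\sqrt T}T\,\mathbb E_a\|\hat\Delta_T-g(D_a)\|^2.$$

**Theorem 4** *For every $D$ satisfying Assumption 1 and every sequence of estimates,*
$$\mathrm{Risk}(\hat\Delta;D)\ge V^*(D).$$
*This remains true with $\liminf$ in place of $\limsup$.*

For an observed Markov chain, such bounds are proved by tilting the transition probabilities [7]. Here the tilt we would like to use is $d_{t+1}$. It depends on the infinite past, so it does not define a finite POMDP. We instead construct a finite POMDP with the same observed law as $D$, whose state records a hidden state of $D$ only occasionally. These records say little about future observations, and so a tilt of the new POMDP can approximate $d_{t+1}$.

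The construction uses more states than $D$ has. The theorem therefore concerns the setting of GPOMDP, in which the state space is unknown. A smaller risk may be possible if the number of states, or other structure, is known.

## 4 Algorithms

A *predictor* $\rho$ assigns a distribution $\rho(\cdot\mid W_t)$ on $\mathcal O$ to each finite history. Its *redundancy* on $D$ is
$$\mathrm{Red}_T=\sum_{t=0}^T\mathbb E\,\mathrm{KL}\big(\Pr(O_t\in\cdot\mid W_t)\,\big\|\,\rho(\cdot\mid W_t)\big).$$
The following algorithm uses $\rho$ to imitate the forecast in Lemma 1. Its simulations require no access to the environment.

**Predictive Control Variate (PCV) Algorithm:**

> **Given:** a predictor $\rho$ and positive integers $N,M$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> 1. For each $u\in\mathcal U$, simulate $M$ independent continuations of $(W_t,O_t,u)$ up to time $t+N$. Draw observations and rewards from $\rho$, and controls from $\mu$.
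> 2. Let $\hat q_t(u)$ be the average of $\hat\Phi_t=\sum_{s=t}^{t+N-1}\hat z_sr_{s+1}$ over these continuations.
> 3. Set $c_t=\hat q_t(U_t)-\sum_u\mu_u(Y_t)\hat q_t(u)$.
>
> **end for**
>
> **return** $\Delta_T^c$.

Step 3 produces a control variate for any predictor, so PCV has exactly the mean of GPOMDP. Its excess error is controlled by the redundancy.

**Theorem 5** *Under Assumption 1, if $N\ge L$ then the output of PCV satisfies*
$$\Big|\sqrt T\,\|\Delta_T^c-g\|_2-\sqrt{V^*}\Big|\le C\kappa N\left(e^{-N/L}+\frac1{\sqrt M}+\sqrt{\frac{N(1+\ln|\mathcal S|+\mathrm{Red}_{T+N})}T}\right).$$

We apply this to two standard predictors.

The *window predictor* of length $\ell$ is uniform for $t<\ell$. After that it applies Laplace's add-one rule separately for each value of the last $\ell$ pairs $(O,U)$.

The *mixture predictor* is the Bayesian predictor for the following prior. There are $n$ states with probability $1/(n(n+1))$, and the initial state is uniform. All rows of the transition matrices, and of the emission matrix from states to $\mathcal O$, are independent and uniform on their simplices.

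Together with Theorem 4, the following is our main result.

**Theorem 6** *(a) For $T\ge3$, run PCV with the window predictor and*
$$\ell=\lceil\sqrt{\ln T}\rceil,\qquad N=\lceil\ln\ln T\rceil,\qquad M=\lceil\ln T\rceil.$$
*For fixed $\mathcal U,\mathcal O,K$ this takes $O(T\ln^2T)$ operations. Then $T\|\Delta_T^c-g\|_2^2\to V^*$, uniformly over POMDPs with bounded $|\mathcal S|$ and $\tau$. For every $D$ satisfying Assumption 1,*
$$\mathrm{Risk}(\Delta^c;D)=\min_{\hat\Delta}\mathrm{Risk}(\hat\Delta;D)=V^*(D).$$

*(b) For $T\ge L$, run PCV with the mixture predictor, $N=\lceil L\ln T\rceil$ and $M=T$. With $\Lambda=|\mathcal S|(|\mathcal S||\mathcal U|+|\mathcal O|)$,*
$$\|\Delta_T^c-g\|_2\le\sqrt{\frac{V^*}T}+C\kappa L^{3/2}\,\frac{\sqrt\Lambda\,\ln^2T}T.$$

The algorithm in (a) needs no information about $\mathcal S$ or $\tau$, but the rate of convergence that we prove for it is only logarithmic. The algorithm in (b) needs an upper bound on $\tau$, and we do not claim that it is computationally efficient.

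## 5 Examples

Two states suffice to separate $V^*$ from every baseline. Take $\mathcal S=\mathcal U=\{\pm1\}$, a single observation, $r(i)=i$, and $\mu_u\propto e^{\theta u}$ at $\theta=0$. Then $\psi_t=U_t$. Let $X_{t+1}=U_t$ with probability $(1+\alpha)/2$, and $X_{t+1}=-U_t$ otherwise.

In this example $J_\beta(i)=i$, $g=\alpha$ and $h=0$. So $c_t^*=\alpha\beta z_{t-1}U_t$ and $d_{t+1}=z_t(r_{t+1}-\alpha U_t)$, which gives
$$V^*=\frac{1-\alpha^2}{1-\beta^2},\qquad V(b)=V^*+\frac{\alpha^2\beta^2}{1-\beta^2}+b^2.$$
For each $\beta>0$, the ratio $\min_bV(b)/V^*$ tends to infinity as $\alpha\to1$.

The second example shows that order $|\mathcal S|^2$ steps can be needed before any estimate approaches $V^*$.

**Theorem 7** *Let $0<p\le1/2$ and $p^{-2}\le T\le pk^2$. There is a class of controlled POMDPs with $|\mathcal S|=4k$, $|\mathcal O|=2k$, $|\mathcal U|=4$, $\tau=2$, $\mathbf B=\mathbf R=1$ and $V^*\le8pH$, such that every estimate has mean squared error at least $1/(300T)$ on some member.*

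Take $p=10^{-4}/H$ and $T=\lfloor pk^2\rfloor$, with $k$ large. On some member of the class, the root mean squared error exceeds $\sqrt{V^*/T}$ by at least $0.029/\sqrt T$. For fixed $\beta$ this is of order $\sqrt\Lambda/T$, since $\Lambda=72k^2$. So the factor $\sqrt\Lambda$ in Theorem 6(b) is optimal up to logarithms. We do not claim that the dependence on $H$ and $\tau$ is optimal.

## Appendix: Proofs

### A Dependent Samples and Baselines

**Proof of Lemma 1.** (a) Iterating (3) gives
$$w_t=\mathbb E[\Phi_t\mid\mathcal H_t]-Ng+\mathbb E[z_{t+N}J_\beta(X_{t+N+1})+h(X_{t+N+1})\mid\mathcal H_t].$$
Expand $z_{t+N}=\beta^Nz_t+\sum_{k=1}^N\beta^{N-k}\psi_{t+k}$. The term containing $z_t$ has norm at most $\beta^N\kappa H$.

The function $\mathbb E[\psi_{t+k}J_\beta(X_{t+N+1})\mid X_{t+k}]$ is bounded by $\kappa$. By (2), applied from time $t+1$, the $k$th term differs from its mean by at most
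$$2\kappa\beta^{N-k}\delta_{k-1}\le2e^2\kappa e^{-N/L}.$$
Likewise the term containing $h$ differs from its mean by at most $5\kappa\tau\delta_N$. Collect these means and $-Ng$ in $\gamma_N$. The remaining error is at most
$$\kappa(H+2e^2N+5e\tau)e^{-N/L}\le30\kappa Ne^{-N/L}.$$

(b) We have $\iota_s=\mathrm{Ent}(O_s\mid W_s)-\mathrm{Ent}(O_s\mid\mathcal G_{s-1})$. By stationarity, the first term is nonincreasing and the second is constant. Also, $W_{T+1}$ and $\mathcal G_{-1}$ are independent given $X_0$. The chain rule therefore gives
$$\sum_{s=0}^T\iota_s\le I(W_{T+1};\mathcal G_{-1})\le\mathrm{Ent}(X_0)\le\ln|\mathcal S|.\qquad\square$$

**Proof of Theorem 2.** By (3), $\mathbb E[d_{t+1}\mid\mathcal G_t]=0$. So
$$c_0^*-c_0,\quad d_1,\quad c_1^*-c_1,\quad d_2,\quad\dots$$
are martingale differences for $\mathcal F_0\subset\mathcal G_0\subset\mathcal F_1\subset\cdots$, each enlarged by the seed. In particular they are orthogonal. Summing (4),
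$$T(\Delta_T^c-g)=\sum_{t=0}^{T-1}(d_{t+1}+c_t^*-c_t)+\bar\Gamma_0-\bar\Gamma_T-z_{-1}\sum_{t=0}^{T-1}\beta^{t+1}r_{t+1}.$$
The first sum has second moment $TV^*+\sum_t\|c_t-c_t^*\|_2^2$. The other terms have total norm at most $5\kappa L+\kappa H\le6\kappa L$. The claim about baselines follows from stationarity and the $O(1/T)$ bound on the bias. $\square$

**Proof of Theorem 3.** Here $O(1)$ denotes a quantity bounded uniformly in $\beta$ and in the sample path.

By (2), $J_\beta=\eta H+\bar J+O(1-\beta)$. Since $\mathbb E[\psi_0\mid X_0]=0$, it follows that $f$, $g$ and $h$ are $O(1)$. Using $\|z_t\|\le\mathbf BH$ and $\mathbb E[\psi_t\mid\mathcal F_t]=0$, we get
$$\Gamma_t=z_t(\eta H+q_t)+O(1),\qquad\bar\Gamma_t=\beta z_{t-1}(\eta H+\bar q_t)+O(1).$$
Substitution in (4) gives
$$d_1=z_0\xi_{\rm env}+O(1),\qquad c_0^*=z_0\xi_{\rm pol}+\eta H\psi_0+O(1).\tag5$$

Let $\zeta_t=\sqrt{1-\beta^2}\,z_t$. The $\psi_t$ are bounded martingale differences. Hence $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2=\Psi$, and Azuma's inequality bounds $\mathbb E\|\zeta_t\|^4$ uniformly in $\beta$. We claim that, for every fixed square integrable function $\varphi$ of the process,
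$$\mathbb E[\zeta_0\varphi]\to0,\qquad\mathbb E[\|\zeta_0\|^2\varphi]\to\Psi\,\mathbb E\varphi\qquad(\beta\to1).\tag6$$

By density and the fourth moment bound, we may assume that $\varphi$ depends only on the times in $[-l,l]$. For fixed $k\ge1$,
$$\|\zeta_0-\zeta_{-l-k}\|\le2(l+k)\mathbf B\sqrt{1-\beta^2}\to0.$$
The vector $\zeta_{-l-k}$ is $\mathcal H_{-l-k}$-measurable, and
$$\big|\mathbb E[\varphi\mid\mathcal H_{-l-k}]-\mathbb E\varphi\big|\le2\delta_{k-1}\max|\varphi|.$$
Letting $\beta\to1$ and then $k\to\infty$ proves (6).

The first limit in the theorem follows from (5) and (6) with $\varphi=\xi_{\rm env}^2$.

For the second, $\min_bV(b)-V^*$ is the squared distance from $c_0^*$ to the space $\{b(Y_0)\psi_0\}$. This space is finite dimensional, does not depend on $\beta$, and contains $\eta H\psi_0$. By (6), the projection of $\zeta_0\xi_{\rm pol}$ on it tends to zero, while $\|\zeta_0\xi_{\rm pol}\|_2^2\to\Psi\sigma_{\rm pol}^2$. Now apply (5). $\square$

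### B The Lower Bound

**Proof of Theorem 4.**

*Step 1: a POMDP with the same observed law.* Fix $m\ge2$. Let $\{A_t\}$ be a stationary Markov chain on $\{0,\dots,m-1\}$, independent of the POMDP process. From $0$ it moves to $0$ or $1$ with equal probability, and from $k\ge1$ it moves to $k+1\bmod m$. This clock is irreducible and aperiodic, and $\Pr(A_0=k)\le2/m$ for each $k$. Define
$$\tilde X_t=\big(A_t,\ X_{t-A_t},\ O_{t-A_t},U_{t-A_t},\dots,U_{t-1},O_t\big).$$
Let $\tilde{\mathcal S}$ be the finite set of values that $\tilde X_t$ takes with positive probability. Let $\tilde{\mathcal F}_t$ and $\tilde{\mathcal G}_t$ be $\mathcal F_t$ and $\mathcal G_t$ enlarged by all $\tilde X_j$ with $j\le t$.

By the Markov property, the law of $X_t$ given $\tilde{\mathcal F}_t$ is obtained by Bayes' rule from $X_{t-A_t}$ and the later observations and controls. It therefore depends only on $\tilde X_t$. Given $\tilde{\mathcal F}_t$ and $X_t$, the control $U_t$ has law $\mu(Y_t)$. Finally, $\tilde X_{t+1}$ is a function of $(\tilde X_t,U_t,A_{t+1},X_{t+1},Y_{t+1})$.

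It follows that the law of $\tilde X_{t+1}$ given $\tilde{\mathcal G}_t$ is a kernel $\tilde p(\cdot\mid\tilde X_t,U_t)$. Reading the observation and reward from the last entry of the state gives a controlled POMDP $D_0$ with the same observed law as $D$.

The variable $\tilde X_t$ depends only on the last $m$ steps of the chain $(A_t,X_t,Y_t,U_t)$, and this chain converges to stationarity from every start. So $\Pr(\tilde X_t=x'\mid\tilde X_0=x)\to\Pr(\tilde X_0=x')>0$ for all $x,x'\in\tilde{\mathcal S}$. Thus the state chain of $D_0$ is irreducible and aperiodic.

*Step 2: the direction of the tilt.* Define
$$\tilde w(z,x,u)=\sum_i\Pr(X_0=i\mid\tilde X_0=x)\,w(z,i,u),\qquad\tilde\Gamma_t=\tilde w(z_t,\tilde X_t,U_t)=\mathbb E[w_t\mid\tilde{\mathcal G}_t].$$
If $(y',r')$ is the last entry of $x'$, set
$$\tilde d(z,x,u,x')=zr'-g+\sum_{u'}\mu_{u'}(y')\,\tilde w\big(\beta z+\psi(y',u'),x',u'\big)-\tilde w(z,x,u).$$
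Conditioning (3) on $\tilde{\mathcal G}_0$ and using the tower property gives
$$\sum_{x'}\tilde p(x'\mid x,u)\,\tilde d(z,x,u,x')=0\qquad\text{for all }z,x,u.\tag7$$
Let $\tilde d_1=\tilde d(z_0,\tilde X_0,U_0,\tilde X_1)$, and define
$$s=s(\tilde X_0,U_0,\tilde X_1)=\mathbb E[\tilde d_1\mid\tilde X_0,U_0,\tilde X_1].$$
By (7), $s$ has mean zero given $(\tilde X_0,U_0)$.

*Step 3: $\|s-d_1\|_2\to0$ as $m\to\infty$.* The function $\tilde d$ is affine in $z$, with scalar slope of absolute value at most $2\mathbf RH$. The first $A_0+1$ terms of $z_0$ are determined by $(\tilde X_0,U_0)$. Since conditional expectation is the best approximation in mean square,
$$\|s-\tilde d_1\|_2\le2\kappa H\,\|\beta^{A_0+1}\|_2\to0.$$

The control $U_1$ has law $\mu(Y_1)$ given either $\mathcal F_1$ or $\tilde{\mathcal F}_1$, so $\bar\Gamma_1=\mathbb E[\Gamma_1\mid\tilde{\mathcal F}_1]$. Consequently
$$\tilde d_1-d_1=\mathbb E[\tilde\Gamma_1-\Gamma_1\mid\tilde{\mathcal F}_1]-(\tilde\Gamma_0-\Gamma_0),$$
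and $\|\tilde d_1-d_1\|_2\le2\|\tilde\Gamma_0-\Gamma_0\|_2$. For $N\ge L$, Lemma 1(a) and the independence of the clock give
$$\|\tilde\Gamma_0-\Gamma_0\|_2\le60\kappa Ne^{-N/L}+\big\|\mathbb E[\Phi_0\mid\tilde{\mathcal G}_0]-\mathbb E[\Phi_0\mid\mathcal G_0]\big\|_2.$$

On the event $\{A_0=k\}$ we have $\mathbb E[\Phi_0\mid\tilde{\mathcal G}_0]=\mathbb E[\Phi_0\mid\mathcal G_0,X_{-k}]$. Given $\mathcal G_0$, the vector $\Phi_0$ is a function of $(O_1,U_1,\dots,O_N,U_N)$ with norm at most $\kappa N$. By Pinsker's inequality, the square of the last term above is at most
$$2\kappa^2N^2\sum_k\Pr(A_0=k)\,I(X_{-k};O_1,U_1,\dots,O_N,U_N\mid\mathcal G_0).$$
By stationarity, the information here equals $\mathrm{Ent}(X_0\mid\mathcal G_k)-\mathrm{Ent}(X_0\mid\mathcal G_{k+N})$. These differences telescope to at most $N\ln|\mathcal S|$. So the last display is at most $4\kappa^2N^3\ln|\mathcal S|/m$. Letting $m\to\infty$ and then $N\to\infty$ completes the step.

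*Step 4: the effect of the tilt on $g$.* Fix $m$. For small $a\in\mathbb R^K$, let $D_a$ have transition probabilities
$$\tilde p(x'\mid x,u)\big(1+a^\top s(x,u,x')\big).$$
These sum to one and have the same support as $\tilde p$. So $\{D_a\}$ is a family through $D$. Its stationary distribution is positive and smooth in $a$, and $g(a)=g(D_a)$ is smooth.

Keep $g$, $\tilde w$ and $\tilde d$ fixed at their values for $a=0$. Under the stationary law of $D_a$, the control $U_1$ is still drawn from $\mu(Y_1)$. Hence the two terms containing $\tilde w$ in $\tilde d_1$ have equal means, and $\mathbb E_a\tilde d_1=g(a)-g$. By (7),
$$g(a)-g=\mathbb E_a\Big[\sum_{x'}\tilde p(x'\mid\tilde X_0,U_0)\,\tilde d(z_0,\tilde X_0,U_0,x')\,s(\tilde X_0,U_0,x')^\top\Big]\,a.$$
The matrix multiplying $a$ is continuous in $a$, because $z_0$ is a uniform limit of functions of finitely many steps. At $a=0$ it equals $\mathbb E[\tilde d_1s^\top]=\mathbb E[ss^\top]$. Therefore
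$$\frac{\partial g_k}{\partial a_k}(0)=v_k,\qquad\text{where }v_k=\mathbb Es_k^2.$$

*Step 5: the information bound.* Allow the estimate to see the whole path $(\tilde X_0,U_0,\dots,\tilde X_T)$. The derivative of the log likelihood in $a_k$ is a bounded initial term plus $T$ martingale differences of the form $s_k/(1+a^\top s)$. So the Fisher information for $a_k$ is $T(v_k+o(1))$, uniformly over $\|a\|_\infty\le\lambda/\sqrt T$.

We use the van Trees inequality [3] in the following form. Consider a smooth model with a fixed finite support, a real parameter $a$ and Fisher information $\mathcal I(a)$. Give $a$ a smooth compactly supported prior density with Fisher information $\mathcal I_{\rm prior}$. Then every estimate $\hat\varphi$ of a smooth function $\varphi(a)$ satisfies
$$\mathbb E(\hat\varphi-\varphi(a))^2\ge\frac{(\mathbb E\varphi'(a))^2}{\mathbb E\,\mathcal I(a)+\mathcal I_{\rm prior}}.$$

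Fix a smooth density supported in $[-1,1]$ with finite Fisher information $\mathcal I_0$, and draw the variables $\sqrt Ta_k/\lambda$ independently from it. Apply the inequality to each coordinate $k$, conditionally on the seed and the other coordinates, and sum. A supremum is at least an average, so
$$\liminf_{T\to\infty}\ \sup_{\|a\|_\infty\le\lambda/\sqrt T}T\,\mathbb E_a\|\hat\Delta_T-g(a)\|^2\ \ge\ \sum_k\frac{v_k^2}{v_k+\mathcal I_0/\lambda^2}\ \ge\ \|s\|_2^2-\frac{K\mathcal I_0}{\lambda^2}.$$
By Step 3, the right side tends to $V^*$ as $\lambda,m\to\infty$. $\square$

### C The Algorithms

**Proof of Theorem 5.** The vector $c_t-c_t^*$ equals $\hat q_t(U_t)+\gamma_N-\Gamma_t$ minus its conditional mean given $\mathcal F_t$ and the seed. Hence
$$\|c_t-c_t^*\|_2\le\|\hat q_t(U_t)+\gamma_N-\Gamma_t\|_2.$$
Let $\mathbb E_\rho\hat\Phi_t$ be the mean of $\hat\Phi_t$ over a simulated continuation of $W_{t+1}$. Let $\mathcal K_t$ be the KL divergence of the true law of $(O_{t+1},U_{t+1},\dots,O_{t+N})$ given $\mathcal G_t$, relative to the simulated law. We split the last difference into four terms:
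$$\begin{aligned}
\|\hat q_t(U_t)-\mathbb E_\rho\hat\Phi_t\|_2&\le\kappa N/\sqrt M,\\
\|\mathbb E_\rho\hat\Phi_t-\mathbb E[\hat\Phi_t\mid\mathcal G_t]\|_2&\le\kappa N\sqrt{2\,\mathbb E\mathcal K_t},\\
\|\mathbb E[\hat\Phi_t-\Phi_t\mid\mathcal G_t]\|_2&\le\beta^{t+1}\kappa H,\\
\|\mathbb E[\Phi_t\mid\mathcal G_t]+\gamma_N-\Gamma_t\|_2&\le30\kappa Ne^{-N/L}.
\end{aligned}$$
The first two bounds use $\|\hat\Phi_t\|\le\kappa N$, together with independence of the simulations and Pinsker's inequality respectively. The third uses $z_s-\hat z_s=\beta^{s+1}z_{-1}$. The fourth follows from Lemma 1(a).

Both laws draw controls from $\mu$, so the chain rule gives $\mathbb E\mathcal K_t=\sum_{s=t+1}^{t+N}k_s$, where
$$k_s=\mathbb E\,\mathrm{KL}\big(\Pr(O_s\in\cdot\mid\mathcal G_{s-1})\,\big\|\,\rho(\cdot\mid W_s)\big).$$
Now $k_s$ equals $\iota_s$ plus the $s$th term of the redundancy. Each $s$ occurs for at most $N$ values of $t$, so Lemma 1(b) gives
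$$\sum_{t<T}\mathbb E\mathcal K_t\le N(\ln|\mathcal S|+\mathrm{Red}_{T+N}).$$
Also $\sum_t\beta^{2t+2}H^2\le H^3\le N^3$. By Minkowski's inequality,
$$\Big(\sum_{t<T}\|c_t-c_t^*\|_2^2\Big)^{1/2}\le C\kappa N\Big(\sqrt T\,e^{-N/L}+\sqrt{T/M}+\sqrt{N(1+\ln|\mathcal S|+\mathrm{Red}_{T+N})}\Big).$$
Insert this in Theorem 2, use $L\le N$, and divide by $\sqrt T$. $\square$

**Proof of Theorem 6.** We use a standard property of Laplace's rule, which is the uniform mixture of iid laws. It gives a word of length $m$ on $k$ letters, with letter counts $m_1,\dots,m_k$, the probability
$$\binom{m+k-1}{k-1}^{-1}\binom m{m_1,\dots,m_k}^{-1}\ \ge\ (m+1)^{-(k-1)}\prod_jp_j^{m_j},\tag8$$
for every probability vector $p$.

(a) Apply (8) in each context, taking for $p$ the stationary law of the next symbol in that context. Then subtract the entropies $\mathrm{Ent}(O_t\mid W_t)\ge\mathrm{Ent}(O_0\mid\mathcal G_{-1})$. For every $n$ this gives
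$$\mathrm{Red}_n\le(n+1)\iota_\ell+\ell\ln|\mathcal O|+(|\mathcal O||\mathcal U|)^\ell|\mathcal O|\ln(n+2).$$
By Lemma 1(b), $\iota_\ell\le\ln|\mathcal S|/(\ell+1)$. With the stated parameters, $\mathrm{Red}_{T+N}/T=O(1/\sqrt{\ln T})$, and eventually $N\ge H+\tau$. So the bound of Theorem 5 tends to zero, uniformly for bounded $|\mathcal S|$ and $\tau$. Since $V^*\le(C\kappa L)^2$, the squares also converge uniformly.

For the running time, store the counts in a tree of depth $\ell$, and undo the updates after each simulation. The total cost is $O(TMN\ell)=O(T\ln^2T)$.

Now let $\{D_a\}$ be a family through $D$. If $D_0$ has mixing time $\tau_0$, then $\delta_{2\tau_0}\le(2e)^{-2}$ at $a=0$. By continuity, the mixing times are at most $2\tau_0$ near the origin. So $T\,\mathbb E_a\|\Delta_T^c-g(D_a)\|^2$ converges to $V^*(D_a)$ uniformly near the origin.

For each $T$ this error is continuous in $a$, and hence $V^*(D_a)$ is continuous. At $a=0$ the error is the same as under $D$, so $V^*(D_0)=V^*(D)$. Thus $\mathrm{Risk}(\Delta^c;D)=V^*(D)$, and Theorem 4 shows that this is the minimum.

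(b) Let $n=|\mathcal S|$. Fix a sequence of states, outputs $O_t$ and controls up to time $T$, and apply (8) to each transition row and each emission row. Include the prior weights of $n$ and of the initial state. The mixture probability of this sequence is then at least its true probability multiplied by
$$\frac1{n^2(n+1)}\,(T+2)^{-n(n-1)|\mathcal U|-n(|\mathcal O|-1)}\ \ge\ (T+2)^{-\Lambda}.$$
The last step uses $n^2(n+1)\le9^n\le(T+2)^{2n}$. Summing over state sequences preserves the inequality, so $\mathrm{Red}_T\le\Lambda\ln(T+2)$ for every $T\ge1$.

With the stated parameters we have $T\ge L\ge3$, so $N\ge L$, $e^{-N/L}\le1/T$ and $\mathrm{Red}_{T+N}\le C\Lambda\ln T$. Theorem 5 gives the result. $\square$

### D The Number of States

**Proof of Theorem 7.** The controls are $u=(u',u'')\in\{\pm1\}^2$, with $\mu_u\propto e^{\theta u'}$ at $\theta=0$. So the controls are uniform and $\psi_t=U_t'$. The states are triples $(y,\sigma,r)\in\{1,\dots,k\}\times\{\pm1\}^2$, with observation $y$ and reward $r$.

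A member of the class is specified by a table $\chi:\{1,\dots,k\}^2\to\{\pm1\}$ and a number $\alpha\in\{0,\epsilon\}$, where $\epsilon=1/(10\sqrt T)\le p$. The next observation $Y_{t+1}$ is uniform, and $\sigma_{t+1}=\chi(Y_t,Y_{t+1})$. Independently,
$$r_{t+1}=\begin{cases}U_t'&\text{with probability }p+\alpha,\\-U_t'&\text{with probability }p-\alpha,\\\sigma_tU_t''&\text{with probability }1-2p.\end{cases}$$

Given $X_0$, the variables $Y_1,Y_2,r_2$ are independent and uniform, so $\tau=2$. Future rewards have mean zero from every state, so $J_\beta=r$, $f=g=2\alpha$ and $h=0$. Since $\sigma_t$ is $\mathcal F_t$-measurable, (4) gives $d_1=z_0(r_1-\mathbb E[r_1\mid\mathcal G_0])$. The conditional variance of $r_1$ is at most
$$\mathbb E[(r_1-\sigma_0U_0'')^2\mid\mathcal G_0]\le8p,$$
and $\mathbb Ez_0^2=1/(1-\beta^2)\le H$. Hence $V^*\le8pH$.

Now draw $\chi$ uniformly at random. The reward $r_t$ uses the entry of $\chi$ at $e_t=(Y_{t-2},Y_{t-1})$. Reveal to the estimate the observations $Y_{-2},\dots,Y_T$, the controls $U_{-1},\dots,U_{T-1}$, and $\chi(e)$ for every $e$ that occurs more than once among $e_0,\dots,e_T$.

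The law of this information does not depend on $\alpha$. Given it, the rewards $r_0,\dots,r_T$ are independent, with $\Pr(r_t=U_{t-1}')=q+\alpha$. Here $q=1/2$ if $e_t$ is not repeated, and $q\in\{p,1-p\}$ if it is.

Each $e_t$ is repeated with probability at most $T/k^2\le p$. The KL divergence between Bernoulli laws with means $q+\epsilon$ and $q$ is at most $\epsilon^2/(q(1-q))$. So the KL divergence between the laws of the data for $\alpha=\epsilon$ and $\alpha=0$ is at most
$$(T+1)\Big(4\epsilon^2+p\cdot\frac{2\epsilon^2}p\Big)\le0.12.$$
By Pinsker's inequality, the two laws differ by less than $1/4$ on every event.

The two values of $g$ are $2\epsilon$ apart. So the two probabilities that the estimate errs by at least $\epsilon$ sum to at least $3/4$. For some $\alpha$ and some $\chi$, the mean squared error is therefore at least $3\epsilon^2/8\ge1/(300T)$. $\square$
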